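# Minimax Regret of Online Learning to Cache and Recommend in Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can serve more requests locally if it chooses its recommendations together with its cache. Krishnendu, Bharath and Bhatia describe the effect of recommendations by an unknown probability transition matrix, and obtain an approximate $O(\sqrt T)$ regret bound whose rate rests on a numerical fit. We determine the minimax regret of this problem. Consider $F$ files, a cache of size $c\le F/2$, lists of $r\le F/16$ recommendations, $N$ users and a horizon $T$ above an explicit polynomial threshold. If $c\ge(r\log F)^2$, the minimax regret is, up to absolute constants,

$$\frac{r}{(\log c)^{1/4}}\sqrt{\frac{FcT}{N}}.$$

For smaller caches, our upper and lower bounds differ by a factor $O(\log F)$. If each request reveals the recommendation that caused it, $F$ in the displayed rate is replaced by $F/r$. The optimal algorithm estimates the value of a recommendation list more accurately than it can learn the cache for that list. For $M$ base stations with a common matrix, the minimax regret per station falls by a factor $\sqrt M$.

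## I. Introduction

Caching at a small base station (sBS) reduces delay and backhaul traffic only when users ask for the stored files. Recommendations change what users ask for, so the two decisions should be made together [2]. The response of the users is not known in advance. The sBS has to learn it while serving them, and every experiment costs cache hits.

Regret limits for caching without recommendations are given in [5]. Learning with recommendations is studied for a threshold model of acceptance in [3], and for a mixture of recommended and intrinsic preferences in [4]. The closest work is that of Krishnendu, Bharath and Bhatia [1], where the response is an arbitrary probability transition matrix (PTM). They report approximate regrets of $O(T^{2/3}\sqrt{\log T})$ for a genie-aided point estimator and $O(\sqrt T)$ for a Bayesian estimator. Their Bayesian bound contains the term $rc\sqrt{128T\log T}$. It also involves the size of a net of the strategy set, and a data-dependent quantity whose decay is fitted to a simulation. We know of no earlier lower bound for this model.

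General bandit theory gives unconditional upper bounds. The problem is a linear bandit in dimension $F^2$, so phased elimination [6, Ch. 22] has regret of order $rF\sqrt{(c+r)T/N}$ for large $T$, up to logarithms. For $r=N=1$, one request reveals the rewards of all caches paired with the current recommendation. The theorem of Chen, He and Zhang on grouped arms [7], which is optimal for that class of problems, then gives $O(\sqrt{Fc\log(eF/c)\,T})$. Our rate is smaller by an unbounded factor, even when $c=F/2$.

The contributions of this paper are as follows.

- We give a `Smoothed estimation` algorithm with expected regret $O\big(r\sqrt{F(c+L)T/N}\,/\log^{1/4}(e+c/L)\big)$ for large $T$, where $L=r\log F$. The bound holds for every PTM and has no data-dependent term. A simpler `Point estimation` algorithm has a high probability guarantee at every horizon.
- We prove a lower bound for all policies. It matches the upper bound up to absolute constants when $c\ge L^2$, and up to $O(\log F)$ otherwise.
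- We obtain the same results when requests are tagged with the recommendation that caused them. For $c\ge L^2$, tags reduce the minimax regret by a factor of order $\sqrt r$.
- We extend the upper bound to $M$ sBSs, and show that it is tight when they share a PTM and $c\ge L^2$.

Several tools come from earlier work. The elimination stage uses optimal designs [8], [6] and phase-dependent confidence levels [9]. Estimating a nonsmooth functional through an unbiased estimate of a smooth approximation, with lower bounds from moment matching, goes back to Lepski, Nemirovski and Spokoiny [10]. It was developed further in [11] and, with Poisson sampling, in [12], [13]. Kong, Valiant and Brunskill [14] showed for contextual bandits that an optimal value can be easier to estimate than an optimal policy. Pairing $2c$ files is a familiar device in caching lower bounds [5]. The new parts here are the estimator of the best hit rate from weighted samples, the lower bound against adaptively chosen lists, and the resulting exact rate.

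*Notation:* Logarithms are natural. We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$, and $A\asymp B$ if the reverse also holds. The vectors $e_i$ form the standard basis, $\mathbf G^+$ is the pseudoinverse, $z_+=\max\{z,0\}$ and $\imath=\sqrt{-1}$. For a vector $q$ and a set $C$, $q(C)=\sum_{i\in C}q_i$.

## II. System Model and Problem Statement

The catalog has $F$ files. In slot $t$, the sBS caches a set $C_t$ of exactly $c$ files and recommends a *list* $R_t$ of exactly $r$ files. These choices may be randomized and may depend on the past and on the horizon $T$. Throughout,

$$1\le c\le F/2,\qquad 1\le r\le F/16,\qquad L:=r\log F.$$

There are at most $e^L$ lists.

The PTM $\mathbf P$ is unknown. Its $j$-th column is the distribution of the requested file given that file $j$ is recommended. The objective in [1] is $u^\top\mathbf Pv$, where $u$ and $v$ describe the cache and the list. A minimax analysis also needs the joint law of the requests, which we specify as follows. In every slot, each of $N$ users independently picks a uniform $j\in R_t$ and requests a file drawn from column $j$. The expected number of hits is then $(N/r)\,u^\top\mathbf Pv$.

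Let $w_R$ be the uniform probability vector on $R$, and let $q_R=\mathbf Pw_R$. We attach a *label* $x\in\mathbb R^F$ to each request and consider two kinds of feedback.

- *Untagged:* the sBS sees only the requested files, as in the demand counts of [1]. Put $x=w_{R_t}$ and $d:=F$.
- *Tagged:* the sBS also sees the file $j$ behind each request. Put $x=e_j$ and $d:=F/r$.

In both cases the label is observed, and given the label the requested file $X$ has law $\mathbf Px$.

For $q\in\mathbb R^F$, define

$$H(q):=\max_{|C|=c}q(C)=\min_{\tau\in\mathbb R}\Big\{c\tau+\sum_i(q_i-\tau)_+\Big\}.\tag{1}$$

The minimum is attained at the $c$-th largest entry of $q$. Let $H^*=\max_RH(q_R)$. The *loss* of a pair $(R,C)$ is $H^*-q_R(C)\in[0,1]$.

**Definition 1 (Regret).** The regret and the minimax regret are

$$\mathrm{Reg}_T:=r\sum_{t=1}^T\big(H^*-q_{R_t}(C_t)\big),\qquad \mathrm{Reg}^*_T:=\inf_{\text{policies}}\ \sup_{\mathbf P}\ \mathbb E\,\mathrm{Reg}_T .$$

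This is the regret of [1]. The benchmark there allows fractional $u$ and $v$, but a bilinear form with nonnegative coefficients is maximized at integral vectors that use both budgets fully.

We ask for the order of $\mathrm{Reg}^*_T$ in all of $F,c,r,N,T$. The sharp results assume

$$T\ge3\quad\text{and}\quad T\ge K_0NF^4\log^4T,\tag{2}$$

where $K_0$ is a sufficiently large absolute constant.

## III. Joint Caching and Recommendation for a Single sBS

The algorithm keeps a set $\mathcal A$ of active lists and a cache $C(R)$ for each of them. The following lemma allows one sample to be used for all active lists.

**Lemma III.1.** Every nonempty set $\mathcal A$ of lists carries a distribution $\pi$, supported on at most $F^2$ lists, with the following property. Let $x$ be the label of a request under a list drawn from $\pi$. Put $\mathbf G=\mathbb E\,xx^\top$ and $\gamma_R(x)=w_R^\top\mathbf G^+x$. Then for all $R\in\mathcal A$,

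$$\mathbb E[\gamma_R(x)x]=w_R,\qquad \mathbb E\,\gamma_R(x)^2\le d,\qquad|\gamma_R(x)|\le F.\tag{3}$$

*Proof:* See Appendix A.

To collect a *sample of size $n$ from $\mathcal A$*, draw $n$ lists independently from $\pi$. A list $R$ that is drawn $m$ times is served with $C(R)$ for $\lceil m/N\rceil$ slots, and its first $m$ requests are assigned to those draws. This yields i.i.d. pairs $(x_s,X_s)$, $s\le n$, and takes between $n/N$ and $n/N+F^2$ slots.

Fix $R\in\mathcal A$ and write $\alpha_s=\gamma_R(x_s)/n$. We use two estimators.

- `Point estimation`: By (3), an unbiased estimate of $q_R$ is
$$\hat q_R=\sum_s\alpha_se_{X_s}.\tag{4}$$
Its confidence width is $\epsilon(n,y):=2\sqrt{cd/n}+\sqrt{2dy/n}+3Fy/n$.

- `Smoothed estimation`: This method estimates the number $H(q_R)$ directly, using a parameter $k\ge1$. Let $\sigma^2=d/n$. Let $W$ have density proportional to $(\sin(z/4)/z)^4$. Then $W$ is symmetric, $\mathbb EW^2=12$, and its characteristic function $\varphi$ vanishes outside $[-1,1]$.

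  First take a *pilot* sample of size $n$. Let $\tilde\tau$ be the $c$-th largest entry of its estimate (4), and put
$$\tilde V_i=\sum_{s:X_s=i}\alpha_s^2,\qquad U_i=2\tilde V_i+\frac{\sigma^2}F,\qquad h_i=\sqrt{U_i/k},\qquad g_i(z)=\mathbb E_W(z+h_iW)_+ .$$
  Let $\mathcal T=\{\tilde\tau+j\sigma/F:\ j\in\mathbb Z,\ |j|\le F^3\}$.

  Next take an independent *main* sample of $\mathrm{Poisson}(n)$ size, still with $\alpha_s=\gamma_R(x_s)/n$. From it compute $\hat q_i=\sum_{s:X_s=i}\alpha_s$, $Q_i=\sum_{s:X_s=i}\alpha_s^2$ and the bias correction
$$b_i(\tau)=\frac1\pi\int_0^{1/h_i}\frac{\varphi(h_i\xi)}{\xi^2}\,\mathrm{Re}\Big[e^{-\imath\xi\tau}\Big(e^{\imath\xi\hat q_i}-\prod_{s:X_s=i}(1+\imath\xi\alpha_s)\Big)\Big]d\xi .$$
  The estimate is
$$\hat H_R=\min_{\tau\in\mathcal T}\Big\{c\tau+\sum_i\Big(g_i(\hat q_i-\tau)+b_i(\tau)\mathbf 1\{Q_i\le2U_i\}\Big)\Big\}.\tag{5}$$

**Algorithm 1** (one sBS). The inputs are an integer $J$ and $\delta\in(0,1)$. The run stops after slot $T$.

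1. Let $\mathcal A_0$ contain all lists, with arbitrary caches.
2. For $\ell=0,\dots,J$:
   - Collect a sample of size $2^\ell$ from $\mathcal A_\ell$, and compute (4) for each $R\in\mathcal A_\ell$.
   - Let $C(R)$ consist of the $c$ largest coordinates of $\hat q_R$.
   - With $\epsilon_\ell=\epsilon\big(2^\ell,\,L+\log(1/\delta)+J-\ell+1\big)$, set
$$\mathcal A_{\ell+1}=\Big\{R\in\mathcal A_\ell:\ H(\hat q_R)\ge\max_{R'\in\mathcal A_\ell}H(\hat q_{R'})-2\epsilon_\ell\Big\}.$$
3. With $n=2^J$, collect a pilot and a main sample from $\mathcal A_{J+1}$. Let $\hat R$ maximize (5) over $\mathcal A_{J+1}$.
4. Recommend $\hat R$ in all remaining slots. Cache the $c$ files requested most often since this step began.

The `Point estimation` version takes $J=\lceil\log_2NT\rceil$, so it never reaches step 3. The `Smoothed estimation` version takes

$$k=\max\{1,\tfrac18\log(c/L)\},\qquad J=\lfloor\log_2(NT/\sqrt k)\rfloor,\qquad n=2^J,\qquad\delta=1/F.\tag{6}$$

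### A. Theoretical Guarantees

We begin with a benchmark that needs only standard tools.

**Theorem III.2.** For every $\mathbf P$, $T$ and $\delta$, the `Point estimation` version satisfies, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\lesssim r\sqrt{\frac{d\,(c+L+\log(1/\delta))\,T}{N}}+rF^2\log^2\frac{FNT}\delta .$$

*Proof:* See Appendix B.

The confidence width of (4), taken over all lists, has order $\sqrt{d(c+L)/n}$. The smoothed estimator gains a factor $\sqrt k$.

**Theorem III.3.** Assume (2) and (6). For every $\mathbf P$ and every nonempty $\mathcal A$, with probability at least $1-1/F$,

$$\max_{R\in\mathcal A}|\hat H_R-H(q_R)|\lesssim\sqrt{\frac{d(c+L)}{nk}} .$$

*Proof:* See Appendix C.

**Theorem III.4.** Assume (2). For every $\mathbf P$, the `Smoothed estimation` version satisfies

$$\mathbb E\,\mathrm{Reg}_T\lesssim\frac{r}{\log^{1/4}(e+c/L)}\sqrt{\frac{d(c+L)T}N}.$$

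*Proof:* See Appendix D.

**Remark:** The fourth root comes from balancing two costs. Let $c\ge L^2$, so that $k\asymp\log c$. Exploring with $n$ requests loses about $\sqrt{dcn}$ hits, because the caches of the explored lists are still inaccurate. Committing to one list then loses about $NT\sqrt{dc/(nk)}$ hits, and learning the cache for that one list is cheap. The two costs agree at $n=NT/\sqrt k$.

### B. Lower Bounds and the Minimax Rate

No policy can improve on this balance.

**Theorem III.5.** Assume (2).

(a) $\mathrm{Reg}_T^*\gtrsim r\sqrt{drT/N}$.

(b) If $c\ge K_0L\log(2c)$, then $\mathrm{Reg}_T^*\gtrsim r\sqrt{dcT/N}\,/(\log c)^{1/4}$.

Both bounds hold even if the policy may change its cache and list after every request.

*Proof:* See Appendices E and F.

Combining the two sides gives our main result.

**Theorem III.6.** Assume (2), and let $d=F$ for untagged and $d=F/r$ for tagged feedback. If $c\ge(r\log F)^2$, then

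$$\mathrm{Reg}_T^*\asymp\frac{r}{(\log c)^{1/4}}\sqrt{\frac{dcT}N}.$$

For all other $c$, the bound of Theorem III.4 is within a factor $O(\log F)$ of $\mathrm{Reg}^*_T$.

*Proof:* If $c\ge L^2$, then $c+L\asymp c$ and $\log(e+c/L)\asymp\log c$, so Theorem III.4 gives the upper bound. Since $L\le\sqrt c$, Theorem III.5(b) applies unless $c$ is below an absolute constant. In that case part (a) suffices.

For general $c$, if (b) applies, the ratio of the two bounds is $O((\log c)^{1/4})$. Otherwise $c+L\lesssim r\log^2F$, and (a) gives the ratio $O(\log F)$. ∎

## IV. Caching and Recommendation With Multiple sBSs

Suppose a macro base station coordinates $M$ sBSs with PTMs $\mathbf P_1,\dots,\mathbf P_M$. Each has $N$ users, and requests at different sBSs are independent given the lists. Let $\bar{\mathbf P}$ be the average PTM, and put

$$\mathcal V=\max_m\max_{u,v}|u^\top(\mathbf P_m-\bar{\mathbf P})v|,$$

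where $u$ and $v$ range over the indicators of caches and lists. Let $\mathrm{Reg}_{m,T}$ be the regret at sBS $m$.

In the *pooled* algorithm, all sBSs use the same cache and list. These are chosen by the `Smoothed estimation` version with $MN$ in place of $N$. Each draw in a sample is assigned to an independent uniform sBS, and a list is served until every sBS has supplied its share. Step 4 counts the requests of all sBSs.

**Theorem IV.1.** Assume (2) with $MN$ in place of $N$. The pooled algorithm satisfies, for every $m$,

$$\mathbb E\,\mathrm{Reg}_{m,T}\lesssim\frac{r}{\log^{1/4}(e+c/L)}\sqrt{\frac{d(c+L)T}{MN}}+T\mathcal V .$$

If the PTMs are identical and $c\ge L^2$, the minimax value of $M^{-1}\sum_m\mathbb E\,\mathrm{Reg}_{m,T}$ has order $r\sqrt{dcT/(MN)}/(\log c)^{1/4}$.

*Proof:* See Appendix G.

**Remark:** Given a bound on $\mathcal V$, the network can use the better of Theorems III.4 and IV.1. We do not claim that this choice is optimal when $\mathcal V>0$.

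## V. Conclusion

For caches with $c\ge(r\log F)^2$ and horizons satisfying (2), we have determined the minimax regret of joint caching and recommendation up to absolute constants, with and without tags. Three questions remain open. For smaller caches, a factor $O(\log F)$ separates our bounds. The threshold (2) has not been optimized. Finally, the algorithm enumerates lists, and we do not know which rates are achievable in time polynomial in $r$.

## Appendix A: Proof of Lemma III.1

This is the argument of [8]. Let $\mathbf G_R=\mathbb E[xx^\top\mid R]$. It equals $w_Rw_R^\top$ without tags and $\mathrm{diag}(w_R)$ with tags. Let $V$ be the sum of the ranges of the $\mathbf G_R$, $R\in\mathcal A$. Choose $\pi$ to maximize the determinant of $\mathbf G=\sum_R\pi(R)\mathbf G_R$ on $V$. Differentiating its logarithm in the direction $\mathbf G_R-\mathbf G$ gives

$$\mathrm{tr}(\mathbf G^+\mathbf G_R)\le\dim V\le F .$$

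By Carathéodory's theorem, the same $\mathbf G$ is obtained from at most $F(F+1)/2+1\le F^2$ lists.

Since $w_R\in V$, we have $\mathbb E[\gamma_R(x)x]=w_R$ and $\mathbb E\gamma_R^2=w_R^\top\mathbf G^+w_R$. Without tags, the last quantity is the trace above, and Cauchy–Schwarz gives $|\gamma_R|\le F$. With tags, $\mathbf G$ is diagonal and the trace is the sum of the nonnegative numbers $\gamma_R(e_j)$. Each is therefore at most $F$, and $w_R^\top\mathbf G^+w_R$ is the trace divided by $r$. ∎

## Appendix B: Proof of Theorem III.2

We use Bousquet's inequality [15]. Let $Z$ be the supremum of the empirical means, over $n$ i.i.d. points, of finitely many centered functions bounded by $b$ and with variance at most $v$. Then with probability at least $1-e^{-y}$,

$$Z\le\mathbb EZ+\sqrt{2y(v+2b\,\mathbb EZ)/n}+\frac{by}{3n}\le2\,\mathbb EZ+\sqrt{2vy/n}+\frac{4by}{3n}.$$

Apply it to $Z=\max_{|C|=c}|(\hat q_R-q_R)(C)|$ with $b=2F$ and $v=d$. By (3), $\mathbb EZ\le\sqrt c\,\mathbb E\|\hat q_R-q_R\|_2\le\sqrt{cd/n}$. Hence $\Pr\{Z>\epsilon(n,y)\}\le e^{-y}$.

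Let $Z_\ell$ be the maximum of $Z$ over $\mathcal A_\ell$ in phase $\ell$. Say that the phase *fails* if $Z_\ell>\epsilon_\ell$. By a union bound, this has probability at most $\delta e^{-(J-\ell+1)}$, and these probabilities sum to less than $\delta$.

If phases $0,\dots,\ell$ do not fail, then every optimal list stays active, and each $R\in\mathcal A_{\ell+1}$ satisfies

$$q_R(C(R))\ge H(\hat q_R)-\epsilon_\ell\ge H^*-4\epsilon_\ell.\tag{7}$$

So if no phase fails,

$$\mathrm{Reg}_T/r\le1+F^2(J+1)+\frac8N\sum_{\ell\le J}2^\ell\epsilon_\ell .$$

Summing the geometric series gives

$$\sum_{\ell\le J}2^\ell\epsilon_\ell\lesssim\sqrt{2^Jd\big(c+L+\log\tfrac1\delta\big)}+F(J+1)\big(L+\log\tfrac1\delta+J+1\big).\tag{8}$$

The theorem follows from $2^J\le2NT$ and $L\le F\log F$. ∎

## Appendix C: Proof of Theorem III.3

Fix $R$ and write $q=q_R$. It suffices to prove the bound for this list with failure probability at most $e^{-2L}$, because $e^{-L}\le1/F$.

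Let $\alpha=\gamma_R(x)/n$, $V_i=n\,\mathbb E[\alpha^2\mathbf 1\{X=i\}]$ and $\Lambda=nd/F^3$. By (2), (3) and (6),

$$\sum_iV_i\le\sigma^2,\qquad\alpha^2\le\frac{F^2}{n^2}=\frac{\sigma^2}{F\Lambda},\qquad\Lambda\ge K_0L,\qquad k\le\log F .$$

*The pilot.* The variable $\tilde V_i$ has mean $V_i$ and is a sum of independent terms in $[0,\sigma^2/(F\Lambda)]$. By Chernoff's bound, each of the inequalities $V_i\le2\tilde V_i+\sigma^2/F$ and $\tilde V_i\le2V_i+\sigma^2/F$ fails with probability at most $e^{-\Lambda/2}$. By Hoeffding's inequality, a coordinate of the pilot estimate errs by more than $F^2\sigma/2$ with probability at most $2e^{-F^2d/8}\le2e^{-2F^2}$.

Let $\tau^*$ be the $c$-th largest entry of $q$. Outside an event of probability at most $e^{-2L}/2$, we therefore have

$$U_i\ge\max\{V_i,\sigma^2/F\}\ \text{ for all }i,\qquad\sum_iU_i\le7\sigma^2,\qquad|\tilde\tau-\tau^*|\le F^2\sigma/2.\tag{9}$$

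From now on, condition on such a pilot.

*Smoothing error.* Put $f(\tau)=c\tau+\sum_ig_i(q_i-\tau)$. By Jensen's inequality and (1), $f(\tau)\ge H(q)$ for all $\tau$.

Let $a=\sigma/\sqrt{ck}$. By (9), $\mathcal T$ contains a point $\tau\in[\tau^*+a,\tau^*+a+\sigma/F]$. At this point,

$$(q_i-\tau+h_iW)_+\le(q_i-\tau^*)_++(h_iW-a)_+\le(q_i-\tau^*)_++\frac{h_i^2W^2}{4a}.$$

Since $\sum_ih_i^2\le7\sigma^2/k$, it follows that

$$0\le\min_{\mathcal T}f-H(q)\le22\sigma\sqrt{c/k}+\sigma.\tag{10}$$

*The correction removes the bias.* The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\xi^{-2}d\xi$ gives

$$g_i(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\varphi(h_i\xi)\cos\xi z}{\xi^2}\,d\xi.\tag{11}$$

For real $y$ we have $|1+\imath y-e^{\imath y}|\le y^2/2$ and $1\le|1+\imath y|\le e^{y^2/2}$. Replacing one factor at a time,

$$\Big|e^{\imath\xi\hat q_i}-\prod_{s:X_s=i}(1+\imath\xi\alpha_s)\Big|\le\frac{\xi^2Q_i}2e^{\xi^2Q_i/2}.$$

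With $t_i=Q_i/U_i$, this yields

$$|b_i(\tau)|\le\frac{\sqrt{kU_i}}{2\pi}\,t_ie^{kt_i/2}.\tag{12}$$

Because the sample size is Poisson, the subsamples belonging to different files are independent. Moreover, $\mathbb E\hat q_i=q_i$ and

$$\mathbb E\prod_{s:X_s=i}(1+\imath\xi\alpha_s)=\exp\big(\imath\xi\,n\,\mathbb E[\alpha\mathbf 1\{X=i\}]\big)=e^{\imath\xi q_i}.$$

We may take expectations under the integrals, since the integrand in (11) is nonnegative and $Q_i$ has all exponential moments. Thus

$$\mathbb E\big[g_i(\hat q_i-\tau)+b_i(\tau)\big]=g_i(q_i-\tau).\tag{13}$$

*Truncation.* Since $\Lambda\alpha^2/U_i\le1$ and $V_i\le U_i$, we have $\mathbb Ee^{\Lambda t_i}\le e^{(e-1)\Lambda}$. For $t>2$, we have $te^{kt/2}\le e^{2kt}\le e^{4k+\Lambda(t-2)}$. By (9) and (12),

$$\sum_i\mathbb E\big[|b_i(\tau)|\mathbf 1\{t_i>2\}\big]\le\sigma\sqrt{7kF}\,e^{4k-\Lambda/4}\le\sigma.\tag{14}$$

*Fluctuations.* Fix $\tau\in\mathcal T$. By (12), the independent variables $b_i(\tau)\mathbf 1\{t_i\le2\}$ are bounded in absolute value by $e^{2k}\sqrt{U_i}$. By Hoeffding's inequality, their sum is within $O(e^{2k}\sigma\sqrt L)$ of its mean, except with probability $e^{-10L}$.

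Let $Y_i=g_i(\hat q_i-\tau)$, and let $\hat q_i'$ be an independent copy of $\hat q_i$. The function $g_i$ is 1-Lipschitz. For $|\lambda|\le n/F$, symmetrization gives

$$\mathbb Ee^{\lambda(Y_i-\mathbb EY_i)}\le\mathbb E\cosh\big(\lambda(\hat q_i-\hat q_i')\big)=\exp\big(2n\,\mathbb E[(\cosh\lambda\alpha-1)\mathbf 1\{X=i\}]\big)\le e^{2\lambda^2V_i}.$$

Take $\lambda=\pm\sqrt L/\sigma$, which is allowed because $nd\ge F^2L$. Then $\sum_iY_i$ is within $O(\sigma\sqrt L)$ of its mean, except with probability $e^{-10L}$.

Finally, take a union bound over the $|\mathcal T|\le e^{4L}$ thresholds. With (10), (13) and (14), this gives

$$|\hat H_R-H(q)|\lesssim\sigma\big(\sqrt{c/k}+e^{2k}\sqrt L\big).$$

If $k=1$, this is the claim. Otherwise $L=ce^{-8k}$, so $e^{2k}\sqrt L\le\sqrt{c/k}$. ∎

## Appendix D: Proof of Theorem III.4

Losses are nonnegative. We may therefore let steps 2 and 3 finish, and then run step 4 for $T$ further slots. We use the notation of Appendix B.

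*Steps 2 and 3.* For $y\ge1$ and $z\ge0$, we have $\epsilon(n,y+z)\le(1+z)\epsilon(n,y)$. Hence $\Pr\{Z_\ell>(1+z)\epsilon_\ell\}\le e^{-z}$, and $\mathbb EZ_\ell\le2\epsilon_\ell$.

Let $\Gamma_\ell=\max_{R\in\mathcal A_\ell}(H^*-H(q_R))$, which is nonincreasing in $\ell$. Put $\epsilon_{-1}=\epsilon_0\ge1$. Suppose the first failure occurs in phase $j\le\ell$, and let $i=\ell-j+1$. This has probability at most $\delta e^{-i}$. By (7), it implies

$$\Gamma_{\ell+1}\le\Gamma_j\le4\epsilon_{j-1}\le4\cdot2^i(1+i)\epsilon_\ell .$$

Summing over $i\ge1$,

$$\mathbb E\big[\Gamma_{\ell+1}\mathbf 1\{\text{some phase}\le\ell\text{ fails}\}\big]\lesssim\delta\epsilon_\ell.\tag{15}$$

After phase $\ell$, every active pair $(R,C(R))$ has loss at most $\Gamma_{\ell+1}+2Z_\ell$. By (7) and (15), this has expectation $O(\epsilon_\ell)$. Given the past, step 3 takes at most $2n/N+2F^2$ slots in expectation. By (8), the expected total loss in steps 2 and 3 is therefore

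$$O\big(\sqrt{dn(c+L)}/N+F^2\log^2T\big).$$

*The chosen list.* If no phase fails, then $\mathcal A_{J+1}$ contains an optimal list and $\Gamma_{J+1}\le4\epsilon_J$. By (2), $\epsilon_J\lesssim\sqrt{d(c+L)/n}$. Theorem III.3 and (15) give

$$\mathbb E\big[H^*-H(q_{\hat R})\big]\lesssim\sqrt{\frac{d(c+L)}{nk}}+\frac{\epsilon_J}F\lesssim\sqrt{\frac{d(c+L)}{nk}} .$$

*Its cache.* After $t$ slots of step 4, the empirical distribution $\bar q$ satisfies $\mathbb E\|\bar q-q_{\hat R}\|_2^2\le1/(tN)$. The hit probability of its $c$ largest coordinates is at least $H(q_{\hat R})-2\sqrt c\,\|\bar q-q_{\hat R}\|_2$. These shortfalls sum to at most $1+4\sqrt{cT/N}$ in expectation.

Altogether,

$$\frac{\mathbb E\,\mathrm{Reg}_T}r\lesssim\frac{\sqrt{dn(c+L)}}N+T\sqrt{\frac{d(c+L)}{nk}}+\sqrt{\frac{cT}N}+F^2\log^2T .$$

Since $n\asymp NT/\sqrt k$, the first two terms have order $k^{-1/4}\sqrt{d(c+L)T/N}$. The third is no larger, because $k\le F/r\le d$. The fourth is at most $\sqrt{T/N}$ by (2). Finally, $k\asymp\log(e+c/L)$. ∎

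## Appendix E: Proof of Theorem III.5(a)

In this appendix and the next, $n=NT$ and $t\le n$ indexes requests. The policy chooses $(R_t,C_t)$ before each request, and the regret is $r/N$ times the total loss. It suffices to bound the expected total loss for a random PTM. We use the fact that two $\pm1$ variables with means $y,y'\in[-\frac12,\frac12]$ have Kullback–Leibler (KL) divergence at most $2(y-y')^2$.

Let $G$ contain each file independently with probability $r/F$, and put $\Delta=\sqrt{dr/(128n)}\le1/2$. Fix disjoint sets $C_+$ and $C_-$ of $c$ files each. Column $j$ puts mass $(1\pm\Delta\mathbf 1\{j\in G\})/(2c)$ on each file of $C_\pm$. The loss of $(R,C)$ is at least

$$\frac\Delta{2r}\big(\min\{r,|G|\}-|R\cap G|\big).$$

Since $|G|$ has mean $r$ and variance at most $r$, we have $\mathbb E\min\{r,|G|\}\ge r-\sqrt r/2\ge r/2$.

Let $n_j^0$ and $n_j^1$ be the expected numbers of times $t$ with $j\in R_t$, given $j\notin G$ and given $j\in G$. Since $\Pr\{j\notin G\}\ge1/2$, we have $\sum_jn_j^0\le2rn$.

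Fix $G\setminus\{j\}$ and compare the cases $j\notin G$ and $j\in G$. A request with $j\in R_t$ contributes KL divergence at most $2\Delta^2/r^2$ without tags and $2\Delta^2/r$ with tags. Both equal $2\Delta^2F/(dr^2)$, and other requests contribute nothing. The chain rule, convexity and Pinsker's inequality give

$$n_j^1\le n_j^0+n\Delta\sqrt{Fn_j^0/(dr^2)} .$$

By Cauchy–Schwarz,

$$\mathbb E\sum_t|R_t\cap G|=\frac rF\sum_jn_j^1\le rn\Big(\frac{2r}F+\Delta\sqrt{\frac{2n}{dr}}\Big)\le\frac{rn}4 .$$

The expected total loss is thus at least $\Delta n/8\gtrsim\sqrt{drn}$. ∎

## Appendix F: Proof of Theorem III.5(b)

We construct about $d$ candidate lists with orthogonal effects on the demand. One part of the PTM makes each candidate costly to explore. Another part hides a better candidate by moment matching. Symbols introduced here are local to this appendix.

Put $p=\lfloor c/2\rfloor$ and $k=\lceil\log(8c)\rceil$. As $K_0$ is large, so are $c$ and $p/(kL)$. In particular, $k\ge4$ and $F\ge256$.

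### 1) Candidate lists

We define a $D\times F$ matrix $\Phi$ with entries in $\{0,\pm1\}$, and put $a(R)=\Phi w_R$.

With tags, let $D=\lfloor F/r\rfloor$, and let the rows of $\Phi$ be the indicators of $D$ disjoint lists. These lists are the *candidates*.

Without tags, let $D=\lfloor F/16\rfloor$. Every positive even integer is a sum of at most six primes [16]. So $r$ is a sum of at most seven numbers $r_i$, each equal to 1 or a prime. For each $r_i$, there is a square $\{0,\pm1\}$ matrix $A_i$ of order at most $r_i+1$ with $A_iA_i^\top=r_iI$. For odd primes this is Paley's conference matrix [17], and for $r_i\le2$ it is a Hadamard matrix.

The first $D$ rows of a block diagonal matrix with blocks $A_i$ occupy at most $D+r_i$ columns. Placing these matrices side by side gives a matrix $A$ with $AA^\top=rI_D$ and at most $7D+r\le F/2$ columns. Let $\Phi=[A,-A,0]$. Each row of $\Phi$ has exactly $r$ entries $+1$ and $r$ entries $-1$. The corresponding $2D$ lists are the candidates, and those from row $m$ have $a(R)=\pm e_m$. For any list, $a(R)=Ay/r$ with $\|y\|_2^2\le r$.

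In both cases:

- $D\ge\max\{16,d/32\}$, and each column of $\Phi$ has $\ell_1$ norm at most $r$;
- $\|a(R)\|_2\le1$ for all $R$;
- every $e_m$ equals $a(R)$ for some candidate $R$.

Let $m(R)$ maximize $|a_m(R)|$, and put $\eta(R)=1-\|a(R)\|_\infty$. Let $a'(R)$ be $a(R)$ with coordinate $m(R)$ set to zero, so that $\|a'(R)\|_2^2\le2\eta(R)$.

The number $j=r\eta(R)$ is an integer, and $R$ shares at least $r-j$ files with some candidate. There are at most $F$ candidates. Hence for $j\ge1$,

$$\#\{R:\eta(R)=j/r\}\le F\,r^jF^j\le F^{3j}.\tag{16}$$

For a request with label $x$ under the list $R$, put $b=\Phi x$. Without tags, $b=a(R)$. With tags, $b$ is zero or a basis vector, and $\mathbb Eb=a(R)$. In both cases,

$$\|b\|_2\le1,\qquad\mathbb E\sum_{m\ne m(R)}b_m^2\le2\eta(R),\qquad\mathbb E\,b_{m(R)}^2\ge(1-\eta(R))^2.\tag{17}$$

### 2) Two laws with matching moments

**Lemma F.1.** There are symmetric laws $\mu_0,\mu_1$ on $[-k,k]$, with variances at most 16 and equal moments up to order $2k$, such that $\int|z|\,d\mu_1-\int|z|\,d\mu_0\ge1/80$.

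*Proof:* On $[-\pi/2,\pi/2]$, consider the Jackson kernel

$$\mathcal J(x)=k^{-3}\Big(\frac{\sin kx}{\sin x}\Big)^4=\sum_{|j|\le2k-2}\beta_j\cos2jx .$$

It is a multiple of the square of the Fejér kernel, so $\beta_j=\beta_{-j}\ge0$, and $\sum_j\beta_j=\mathcal J(0)=k$. Let $\omega=\int\mathcal J$. From $\int(\sin kx/\sin x)^2=\pi k$ we get $\omega\le\pi$. From $\mathcal J\ge k(2/\pi)^4$ on $|x|\le\pi/(2k)$ we get $\omega\ge1/2$.

Let $\mu_0$ and $\mu_1$ be the laws of $k\sin x$ under the densities $\mathcal J(x)(1+\cos6kx)/\omega$ and $\mathcal J(x)(1-\cos6kx)/\omega$. We have

$$\mathcal J(x)\cos6kx=\sum_j\beta_j\cos\big(2(3k+j)x\big),\qquad k<3k+j<5k .$$

This function is orthogonal to $\sin^ix$ for $0\le i\le2k$. So both densities integrate to one and the moments agree. The variances are at most $(2/\omega)\int k^2\sin^2x\,\mathcal J\le2\pi/\omega<16$.

Finally, $\int|\sin x|\cos2lx\,dx=-2/(4l^2-1)$ for integers $l\ge1$. The gap is therefore at least $(2k/\omega)\cdot k/(50k^2)\ge1/(25\pi)>1/80$. ∎

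### 3) The random PTM

Let $\lambda\in(0,1)$ be a small absolute constant, and put

$$B=\frac n{D\sqrt k},\qquad s=\lambda\sqrt{\frac cB},\qquad\zeta=\frac{\lambda s}{\sqrt k}.$$

Then $1\le B\le n/32$.

Let $S$ and $Z$ be $p\times D$ matrices with all entries independent. The entries of $S$ are uniform signs. Under $\mathbb P_0$, all entries of $Z$ have law $\mu_0$. Under $\mathbb P_m$, for $1\le m\le D$, the entries in column $m$ of $Z$ have law $\mu_1$ instead.

Let $\theta_1,\dots,\theta_c$ be the rows of $sS$, followed by those of $\zeta Z$, and a zero row if $c$ is odd. Choose $c$ disjoint pairs of files $(i,+),(i,-)$, and set

$$\mathbf P_{(i,\pm),j}=\frac{1\pm\theta_i^\top\Phi e_j}{2c},$$

with all other entries zero. By (2), $|\theta_i^\top\Phi e_j|\le rs\sqrt k\le1/2$, so this is a PTM. The same bound holds if some entries of $S$ or $Z$ are replaced by zero. Given $b$, a request consists of a uniform pair $i$ and a sign with mean $\theta_i^\top b$.

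For $u,y\in\mathbb R^p$, write $\langle u,y\rangle=p^{-1}\sum_iu_iy_i$ and $\|y\|_{\rm av}=p^{-1}\sum_i|y_i|$.

**Lemma F.2.** Under each of $\mathbb P_0,\dots,\mathbb P_D$, the following event $\mathcal G$ has probability at least $15/16$. For all lists $R$ and all $m$:

(i) $\|Sa(R)\|_{\rm av}\le1-\eta(R)/98$;

(ii) $\|Sa'(R)\|_{\rm av}$ and $\|Za'(R)\|_{\rm av}$ are at most $30\sqrt{\eta(R)}$;

(iii) $\|Ze_m\|_{\rm av}$ is within $1/320$ of its mean.

*Proof:* If $\eta(R)=0$, then $a(R)=\pm e_{m(R)}$, and (i) and (ii) are trivial. Fix a list with $\eta>0$.

(i) Let $X$ be a coordinate of $Sa$, and put $\rho=\|a\|_2^2$, $\alpha=1-\eta$ and $Y=X^2-1$. Then

$$\mathbb EY^2\ge\mathrm{Var}(X^2)=2\Big(\rho^2-\sum_ma_m^4\Big)\ge2\rho(\rho-\alpha^2).$$

Bonami's lemma [18] states that $\|Y\|_{L^4}\le3\|Y\|_{L^2}$ for a polynomial of degree at most two in uniform signs. Also $\mathbb EX^4\le3$. Hölder's inequality gives

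$$\mathbb EY^2=\mathbb E\big[(|X|-1)(|X|+1)Y\big]\le7\,\big\||X|-1\big\|_{L^2}\|Y\|_{L^2}.$$

Since $\alpha^2\le\rho\le1$, it follows that

$$1-\mathbb E|X|=\frac{1-\rho}2+\frac{\mathbb E(|X|-1)^2}2\ge\frac{1-\rho}2+\frac{\rho(\rho-\alpha^2)}{49}\ge\frac{1-\alpha^2}{49}\ge\frac\eta{49}.$$

Moreover, $\big||X|-\alpha\big|$ is at most the absolute value of the corresponding coordinate of $Sa'$. So $|X|-\mathbb E|X|$ is sub-Gaussian with variance proxy $O(\eta)$. Thus (i) fails for this list with probability at most $e^{-\kappa_0p\eta}$, for an absolute constant $\kappa_0>0$. By (16), the total failure probability is at most $\sum_{j\ge1}F^{3j}e^{-\kappa_0pj/r}\le1/48$.

(ii) Let $X$ be a coordinate of $Za'/\|a'\|_2$ or of $Sa'/\|a'\|_2$, and let $t=1/k\le1/4$. The summands of $X$ are independent, centered and bounded by $k$, with total variance at most 16. Hence $\mathbb E\cosh tX\le e^{16t^2}$, and

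$$\mathbb Ee^{t|X|}\le1+t\,\mathbb E|X|+2(\mathbb E\cosh tX-1)\le1+4t+64t^2\le e^{20t}.$$

The average of $p$ independent copies of $|X|$ therefore exceeds 21 with probability at most $e^{-p/k}$. Since $21\|a'\|_2\le30\sqrt\eta$, the total failure probability is at most $2e^{L-p/k}\le1/48$.

(iii) By Bernstein's inequality, the total failure probability is at most $2De^{-\kappa_1p/k}\le1/48$, for an absolute constant $\kappa_1>0$. ∎

### 4) The loss on one request

Write $a_t,m_t,\eta_t$ for the quantities attached to $R_t$, and $b_t$ for the vector $b$ of request $t$. Define $u_t\in\{0,\pm1\}^p$ and $\chi_t$ by

$$u_{t,i}=\mathbf 1\{(i,+)\in C_t\}-\mathbf 1\{(i,-)\in C_t\},\qquad\chi_t=\mathbf 1\{|\langle u_t,Se_{m_t}\rangle|\le1/2\}.$$

Let $\ell_t\ge0$ be the loss at time $t$ multiplied by $2c/p\le6$. We have $H(q_R)=\frac12+\frac1{2c}\sum_i|\theta_i^\top a(R)|$. Comparing with the best candidate gives

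$$\ell_t\ge s\big(1-\langle u_t,Sa_t\rangle\big)+\zeta\Big(\max_m\|Ze_m\|_{\rm av}-\|Za_t\|_{\rm av}\Big).$$

Work on $\mathcal G$. By (i), $1-\langle u_t,Sa_t\rangle\ge\eta_t/98$. If $\chi_t=1$, then by (ii) this quantity is also at least $1/2-30\sqrt{\eta_t}$. Hence it is at least $2\kappa(2\eta_t+\chi_t)$, for an absolute constant $\kappa>0$.

By (ii) again, $\|Za_t\|_{\rm av}\le\|Ze_{m_t}\|_{\rm av}+30\sqrt{\eta_t}$. With $K_1=225/(2\kappa)$, we have $30\zeta\sqrt{\eta_t}\le2\kappa s\eta_t+K_1\zeta^2/s$, and $\zeta^2/s\le\lambda\zeta$. So on $\mathcal G$,

$$\ell_t\ge\kappa s(2\eta_t+\chi_t)-K_1\lambda\zeta+\zeta\Big(\max_m\|Ze_m\|_{\rm av}-\|Ze_{m_t}\|_{\rm av}\Big).\tag{18}$$

Neither $\kappa$ nor $K_1$ depends on $\lambda$.

### 5) What can be learned about one candidate

Put $I_m(t)=\sum_{t'\le t}b_{t',m}^2$. Let $\tau_m$ be the first $t$ with $I_m(t)\ge B$, or $n$ if there is none. Then $I_m(\tau_m)\le B+1\le2B$. Below, the *history* includes the internal randomness of the policy.

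**Lemma F.3.** If $\lambda$ is small enough, the following hold for every $m$.

(a) The variable $\Xi_m=\sum_{t\le\tau_m}b_{t,m}^2\mathbf 1\{|\langle u_t,Se_m\rangle|>1/2\}$ satisfies $\mathbb E_0\Xi_m\le B/4$.

(b) The laws of the history up to $\tau_m$ under $\mathbb P_0$ and $\mathbb P_m$ are within total variation distance $1/16$.

*Proof:* (a) Let $\mathbb Q$ draw $S$ and $Z$ as $\mathbb P_0$ does, but generate the requests with column $m$ of $S$ replaced by zero. For the joint law of $S$, $Z$ and the history up to $\tau_m$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le2s^2\cdot2B=4\lambda^2c .$$

Given this history, select the time $t\le\tau_m$ with probability $b_{t,m}^2/(2B)$, and select no time with the remaining probability. Let $\mathcal E$ be the event that a time $t$ is selected and $|\langle u_t,Se_m\rangle|>1/2$.

Under $\mathbb Q$, the history and the selection are independent of $Se_m$. So $\mathbb Q(\mathcal E)\le2e^{-p/8}$ by Hoeffding's inequality. Data processing gives

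$$\mathbb P_0(\mathcal E)\le\frac{4\lambda^2c+\log2}{p/8-\log2}\le\frac18 .$$

The claim follows from $\mathbb E_0\Xi_m=2B\,\mathbb P_0(\mathcal E)$.

(b) Change the laws of the $p$ entries $Z_{im}$ from $\mu_0$ to $\mu_1$ one at a time. For step $i$, condition on all other entries of $S$ and $Z$. Let $\theta_i^0$ be $\theta_{p+i}$ with $Z_{im}$ set to zero, and let $\mathbb E'$ denote expectation in that environment.

Let $Y_t$ be the sign of request $t$. The likelihood ratio of the stopped history, for $Z_{im}=z$ against $Z_{im}=0$, is the polynomial

$$\Lambda(z)=\prod_{t\le\tau_m}(1+z\xi_t)=\sum_j\Lambda_jz^j,\qquad\xi_t=\mathbf 1\{\text{request }t\text{ is in pair }p+i\}\,\frac{Y_t\zeta b_{t,m}}{1+Y_t(\theta_i^0)^\top b_t}.$$

Under $\mathbb E'$, given the past and $b_t$, the variable $\xi_t$ has mean zero and second moment at most $2\zeta^2b_{t,m}^2/c$. So for every complex $z$, the process

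$$\exp\big(-2|z|^2\zeta^2I_m(t)/c\big)\prod_{t'\le t}|1+z\xi_{t'}|^2$$

is a nonnegative supermartingale. Optional stopping gives

$$\mathbb E'|\Lambda(z)|^2\le\exp(4|z|^2\zeta^2B/c)=\exp(4\lambda^4|z|^2/k).$$

On the circle $|z|=3k$, this is at most $e^{2k}$ for small $\lambda$. Cauchy's formula then gives $\mathbb E'|\Lambda_j|\le e^k(3k)^{-j}$. By Lemma F.1, the total variation distance in this step is

$$\frac12\,\mathbb E'\Big|\int\Lambda\,d(\mu_1-\mu_0)\Big|\le\sum_{j>2k}k^j\,\mathbb E'|\Lambda_j|\le(e/9)^k\le e^{-k}.$$

Averaging over the conditioned entries preserves this bound. The $p$ steps contribute at most $pe^{-k}\le1/16$. ∎

### 6) Completing the proof

*Case 1: $\mathbb P_0\{I_m(n)\ge B\}\ge1/2$ for every $m$.* Then $\mathbb E_0[\mathbf 1_{\mathcal G}I_m(\tau_m)]\ge3B/8$ for every $m$. Separating the terms with $m\ne m_t$ from those with $m=m_t$ gives

$$\sum_mI_m(\tau_m)\le\sum_t\sum_{m\ne m_t}b_{t,m}^2+\sum_t\chi_t+\sum_m\Xi_m .$$

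The event $\mathcal G$ depends only on $S$ and $Z$, and (17) holds conditionally on these and on the past. With Lemma F.3(a), we obtain

$$\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_t(2\eta_t+\chi_t)\Big]\ge\frac{3DB}8-\frac{DB}4=\frac{DB}8 .$$

By (18) and $\ell_t\ge0$, for small $\lambda$,

$$\mathbb E_0\sum_t\ell_t\ge\frac{\kappa sDB}8-K_1\lambda n\zeta=n\zeta\Big(\frac\kappa{8\lambda}-K_1\lambda\Big)\ge n\zeta .$$

*Case 2: $\mathbb P_0\{I_m(n)\ge B\}<1/2$ for some $m$.* This event is determined by the history up to $\tau_m$. By Lemmas F.2 and F.3(b), the event $\mathcal G'=\mathcal G\cap\{I_m(n)<B\}$ has $\mathbb P_m$-probability at least $3/8$. On $\mathcal G'$ we have $\tau_m=n$.

Call a time $t$ *aligned* if $m_t=m$ and $\eta_t<1/2$. At an aligned time, the conditional mean of $b_{t,m}^2$ is at least $1/4$ by (17). The expected number of aligned times up to $\tau_m$ is therefore at most $4\,\mathbb E_mI_m(\tau_m)\le8B\le n/4$. Hence

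$$\mathbb E_m\big[\mathbf 1_{\mathcal G'}\,\#\{t\le n:\ t\text{ is not aligned}\}\big]\ge n/8 .$$

Consider a time that is not aligned, on $\mathcal G'$. If $m_t\ne m$, the last term of (18) is at least $\zeta/160$, by Lemma F.1 and Lemma F.2(iii). If $\eta_t\ge1/2$, the first term is at least $\kappa s\ge\kappa\zeta/\lambda$. In either case, $\ell_t\ge\zeta/320$ for small $\lambda$. Thus $\mathbb E_m\sum_t\ell_t\ge n\zeta/2560$.

In both cases, some PTM has expected total loss at least a constant times

$$n\zeta=\lambda^2\,\frac{\sqrt{cDn}}{k^{1/4}}\gtrsim\frac{\sqrt{dcNT}}{(\log c)^{1/4}} .$$

Multiplying by $r/N$ proves the theorem. ∎

## Appendix G: Proof of Theorem IV.1

The pooled samples are i.i.d. from the model with PTM $\bar{\mathbf P}$. In a sample of size $n$, the number $n_{R,m}$ of draws of list $R$ at sBS $m$ is binomial with mean $n\pi(R)/M$. Therefore

$$\mathbb E\max_mn_{R,m}\le\log\sum_m\mathbb Ee^{n_{R,m}}\le\log M+2n\pi(R)/M .$$

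Given the past, the sample thus takes at most $2n/(MN)+F^2(1+\log M)$ slots in expectation. In step 4, the pooled empirical distribution after $t$ slots is unbiased for $\bar{\mathbf P}w_{\hat R}$, with mean squared error at most $1/(tMN)$.

Appendix D now applies to $\bar{\mathbf P}$ with $MN$ in place of $N$. Its rounding term remains $O(F^2\log^2T)$, because $M\le T$. Passing from $\bar{\mathbf P}$ to $\mathbf P_m$ changes both the benchmark and the reward by at most $\mathcal V$ per slot. This proves the upper bound.

With identical PTMs, any network policy can be simulated by a single policy that handles the $MNT$ requests one at a time. The average regret is $r/(MN)$ times the total loss. Theorem III.5 therefore applies with $MN$ in place of $N$, and the proof of Theorem III.6 gives the matching lower bound. ∎
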